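# When Does the Inconsistent Split Variational Inclusion and Common Fixed Point Problem Admit a Strongly Convergent Algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract :** In a separable Hilbert space, let $C$ consist of the zeros of a maximal monotone operator that are fixed by finitely many quasi-nonexpansive mappings satisfying the demiclosedness condition. Let $A$ be a bounded linear operator and $Q$ the zero set of a second maximal monotone operator. We determine the pairs $(A,Q)$ for which some algorithm converges strongly to a minimizer of $d(Ax,Q)$ over $C$ whenever one exists. The algorithm may know $A$ and $Q$ and use unlimited memory and computation, but it learns about $C$ only through finitely many evaluations per step. Such an algorithm exists if and only if the dimension is at most two or $d(A\,\cdot,Q)^2$ satisfies a rotundity condition. In particular, if the dimension is at least three, this function is nonconstant and $A$ is not bounded below, then none exists. We also classify the problem with a homogeneous linear constraint and a one-point set $Q$.

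**Keywords :** split variational inclusion problem; inconsistent problem; quasi-nonexpansive mappings; least-squares solution; bilevel optimization; strong convergence.

**2020 Mathematics Subject Classification :** 47H09; 47J25; 65K05; 90C25.

# 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $C\subseteq H_1$, $Q\subseteq H_2$ nonempty closed convex sets. The *split feasibility problem* of Censor and Elfving [1] asks for a point of $\Omega:=C\cap A^{-1}(Q)$. With measured data, $\Omega$ is often empty. One then seeks a *least-squares solution*, that is, a point of

$$\Gamma:=\operatorname*{argmin}_{x\in C}\varphi(x),\qquad \varphi(x):=\tfrac12\,d(Ax,Q)^2. \tag{1.1}$$

If $\Omega\ne\emptyset$, then $\Gamma=\Omega$. Byrne [2] showed in finite dimensions that, for $0<\rho<2/\|A\|^2$, the CQ algorithm

$$x_{n+1}=P_C\big(x_n-\rho A^*(I-P_Q)Ax_n\big)$$

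converges whenever $\Gamma\neq\emptyset$. By Wittmann's theorem [3], its Halpern version with anchor $u$ converges strongly to $P_\Gamma u$ in every Hilbert space. So inconsistency causes no difficulty when both projections are available.

In the *split variational inclusion problem* [4, 5], the two sets are zero sets of maximal monotone operators $B_1,B_2$, and resolvents replace the projections. Extending a theorem of Chuang [6], Boonyasri, Suantai and Charoensawan [7] added quasi-nonexpansive mappings $T_1,\dots,T_N$, so that

$$C=B_1^{-1}(0)\cap\bigcap_{i=1}^N Fix(T_i),\qquad Q=B_2^{-1}(0). \tag{1.2}$$

Under demiclosedness and conditions on the parameters, they proved that

$$x_{n+1}=a_nu+\sum_{i=1}^N b_{n,i}T_ix_n+c_nJ^{B_1}_{\beta_n}\big[x_n-\rho_nA^*(I-J^{B_2}_{\beta_n})Ax_n\big] \tag{1.3}$$

converges strongly to $P_\Omega u$, provided that $\Omega\ne\emptyset$. This leaves the question whether (1.3), or any other algorithm, can recover the least-squares property of the CQ algorithm.

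The question belongs to hierarchical, or simple bilevel, convex optimization. The positive results known to us have one of three limitations.

- They impose strong or strict convexity, as in the hybrid steepest descent method [8] and the method of [9] for best approximation pairs.
- They obtain only $d(x_n,\Gamma)\to0$, in finite dimensions [10, 11].
- They obtain convergence of the whole sequence by tying the parameters to the growth of the function that defines $C$ [12, 13].

The review [14] and the recent paper [15] treat inconsistent problems by projection methods, while [16] replaces the inconsistent problem by a variational inequality. On the negative side, particular methods are known to oscillate [17, 18], and zero-respecting first-order methods cannot approximate the bilevel optimal value within a prescribed number of steps [19]. These negative results leave open whether some algorithm converges, however slowly, on every instance.

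In this work we settle that question for every convex $\varphi$ with Lipschitz gradient on a separable Hilbert space. A strongly convergent algorithm exists exactly when the dimension is at most two or $\varphi$ satisfies condition (R) below. Otherwise even a randomized algorithm cannot guarantee a fixed success probability greater than $1/2$. For example, no first-order or proximal method always converges to a minimizer of a given nonzero linear function over the minimizers of a smooth convex function on $\mathbb R^3$. We also show that, for deterministic algorithms, the obstruction occurs in infinite-dimensional linear least-squares problems with a linear constraint and a unique solution.

Our proofs borrow the resisting oracle of Nemirovsky and Yudin [20]. Oscillating nested convex sets appear in [18], and the distinction between one limit and two successive limits is central to [21]. The additional difficulty here is that a single exact answer could encode the entire problem, and our constructions must prevent this.

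# 2 Preliminaries

From now on $H=H_1$ is a separable real Hilbert space with closed unit ball $\mathbb B$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. A mapping $T:H\to H$ is *quasi-nonexpansive* if $Fix(T)\neq\emptyset$ and $\|Tx-z\|\le\|x-z\|$ for $x\in H$, $z\in Fix(T)$. The set $Fix(T)$ is then closed and convex. The mapping $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

For weights $t_i\ge0$ with sum $1$ we use

$$\Big\|\sum_i t_ix_i\Big\|^2=\sum_i t_i\|x_i\|^2-\sum_{i<j}t_it_j\|x_i-x_j\|^2,\qquad \|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle. \tag{2.1}$$

**Lemma 2.1.** [22] *Let $B$ be maximal monotone with $B^{-1}(0)\ne\emptyset$, and let $J^B_\beta=(I+\beta B)^{-1}$, $\beta>0$. Then $J^B_\beta$ is nonexpansive, $Fix(J^B_\beta)=B^{-1}(0)$, $I-J^B_\beta$ is demiclosed at zero, and*

$$\|J^B_\beta x-z\|^2\le\|x-z\|^2-\|x-J^B_\beta x\|^2\qquad(z\in B^{-1}(0)).$$

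*Moreover, $J^B_\beta x\to P_{B^{-1}(0)}x$ as $\beta\to\infty$.*

**Lemma 2.2.** [22] *If $\varphi:H\to\mathbb R$ is convex with $\kappa$-Lipschitz gradient, $\kappa>0$, then*

$$\tfrac1{2\kappa}\|\nabla\varphi(y)-\nabla\varphi(x)\|^2\le\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\tfrac\kappa2\|y-x\|^2.$$

*In particular, $\|\nabla\varphi(y)-\nabla\varphi(x)\|^2\le\kappa\langle\nabla\varphi(y)-\nabla\varphi(x),y-x\rangle$.*

**Lemma 2.3.** [22] *Let $F:H\to\mathbb R$ be continuous and convex, and put $f(x)=\min_y\{F(y)+\frac12\|x-y\|^2\}$. The minimum is attained at $J_1^{\partial F}x$. The function $f$ is convex and has the same infimum and minimizers as $F$. Its gradient $I-J_1^{\partial F}$ is $1$-Lipschitz, and*

$$J^{\nabla f}_\beta=\tfrac1{1+\beta}I+\tfrac\beta{1+\beta}J^{\partial F}_{1+\beta}.$$

Fix $N\geq1$, a point $u\in H$, and a convex function $\varphi:H\to\mathbb R$ with $\kappa$-Lipschitz gradient. The function in (1.1) is of this kind, with $\nabla\varphi=A^*(I-P_Q)A$.

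**Definition 2.4.** An *instance* consists of a maximal monotone operator $B_1$ on $H$ and quasi-nonexpansive mappings $T_1,\dots,T_N$, with each $I-T_i$ demiclosed at zero, such that $\Gamma=\operatorname{argmin}_C\varphi$ is nonempty. Here $C$ is given by (1.2).

It is a *gradient instance* if $B_1=\nabla f$ and every $T_i=I-\nabla f$, where $f$ is convex, $\nabla f$ is $1$-Lipschitz and $\min f=0$. In that case $C=f^{-1}(0)$.

For $\bar x\in\Gamma$, optimality and convexity give

$$\langle\nabla\varphi(\bar x),x-\bar x\rangle\ge0\quad(x\in C),\qquad\text{with equality for }x\in\Gamma. \tag{2.2}$$

**Definition 2.5.** At step $n$, a *method* makes one query, receives the exact answer, and outputs a point $x_n\in H$. A query asks for $J^{B_1}_\beta x$ or $T_ix$, with $x,\beta,i$ chosen by the method. On a gradient instance it may also ask for $f(x)$. Queries and outputs are arbitrary functions of the answers received so far, and these functions may depend on $\varphi$ and $u$ in any way. In a *randomized method* they are jointly measurable functions of those answers and a random seed $\xi$.

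Algorithms with finitely many evaluations per iteration are included, since an output can be repeated. No restriction is placed on memory, step sizes, inertia or averaging.

**Definition 2.6.** The function $\varphi$ satisfies the rotundity condition **(R)** if, for every $x$ with $\nabla\varphi(x)\ne0$ and every bounded sequence $\{y_k\}$,

$$\langle\nabla\varphi(x),y_k-x\rangle\to0\ \text{ and }\ \varphi(y_k)\to\varphi(x)\quad\Longrightarrow\quad y_k\to x.$$

A *flat segment* is a nondegenerate segment on which $\varphi$ has a constant value greater than $\inf\varphi$. A flat segment violates (R). In finite dimensions, compactness shows that (R) is equivalent to the absence of flat segments.

# 3 Main Results

**Theorem 3.1.** *Let $H$ be a separable real Hilbert space and $\varphi:H\to\mathbb R$ a convex function with Lipschitz gradient. The following are equivalent.*

(a) *Some deterministic method converges strongly to $P_\Gamma u$ on every instance.*

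(b) *For some $\pi>1/2$, some deterministic or randomized method converges strongly to a point of $\Gamma$ with probability at least $\pi$ on every gradient instance with coercive $f$.*

(c) *Either $\dim H\le2$ or $\varphi$ satisfies (R).*

Clearly (a) implies (b). Theorem 3.2 shows that (b) implies (c). Since (R) is automatic when $\dim H\le1$, Theorems 3.3 and 3.4 show that (c) implies (a).

**Theorem 3.2.** *Suppose that $\dim H\ge3$ and (R) fails. Let $1/2<\pi\le1$.*

(i) *For every deterministic or randomized method there is a gradient instance, with coercive $f$, on which the probability of strong convergence to a point of $\Gamma$ is less than $\pi$.*

(ii) *If $\dim H\ge4$ and $N=2$, the same holds for instances in which $B_1=0$, $T_1$ and $T_2$ are metric projections, and $C$ is bounded.*

(iii) *If $\varphi$ has a flat segment, both statements hold for weak convergence.*

*Proof.* We prove (i) in four steps.

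**Step 1. Nested sets with oscillating solutions.** After translating and normalizing, we may assume that (R) fails at $0$, that $\varphi(0)=0$, and that $g:=\nabla\varphi(0)$ is a unit vector. Thus $\varphi\ge\langle g,\cdot\rangle$, and there is a sequence with

$$y_k\rightharpoonup y_\infty,\qquad\|y_k\|\to r>0,\qquad\langle g,y_k\rangle\to0,\qquad\varphi(y_k)\to0.$$

Choose a unit vector $h$ orthogonal to $g$ and $y_\infty$. Projecting $y_k$ onto $\{g,h\}^\perp$ changes it by a sequence tending to zero, and $\varphi$ is Lipschitz on bounded sets. Passing to a subsequence, we may therefore assume that $y_k\perp g,h$ and $0\le\varphi(y_k)\le4^{-k}$.

Let $\{t_k\}$ list the rationals in $[0,1]$, each infinitely often. For $\theta\in[0,1)$ define

$$z_k=t_ky_k,\qquad v_\theta=-g+\theta h,\qquad w_k=z_k+2^{-k}v_\theta,$$

$$D=\overline{\operatorname{conv}}\{z_k:k\ge1\},\qquad C_{k,\theta}=\overline{\operatorname{conv}}\big(D\cup\{w_j:j\ge k\}\big),\qquad C_{\infty,\theta}=D.$$

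These sets are uniformly bounded and weakly compact, so $\varphi$ attains its minimum on each. Also

$$0\in D\subseteq\{g,h\}^\perp,\qquad D\subseteq C_{k,\theta}\subseteq D+[0,2^{-k}]v_\theta. \tag{3.1}$$

By convexity $0\le\varphi(z_k)\le4^{-k}$. Lemma 2.2 gives $\|\nabla\varphi(z_k)-g\|\le\sqrt{2\kappa}\,2^{-k}$, and then

$$\varphi(w_k)\le-2^{-k}+(1+\sqrt\kappa)^2\,4^{-k}.$$

Let $x$ minimize $\varphi$ over $C_{k,\theta}$. Write $x=(1-\lambda)w_k+\lambda x'$ with $x'\in C_{k+1,\theta}$ and $\lambda\in[0,1]$. By (3.1),

$$\varphi(w_k)\ge\varphi(x)\ge\langle g,x\rangle\ge-2^{-k}+\lambda2^{-k-1}.$$

Hence $\lambda=O(2^{-k})$ and $\|x-z_k\|=O(2^{-k})$, uniformly in $\theta$. Put $\psi(x)=\|x\|/r$. There are numbers $\eta_k\to0$, independent of $\theta$, such that

$$|\psi(x)-t_k|\le\eta_k\qquad\text{for all }x\in\operatorname{argmin}_{C_{k,\theta}}\varphi. \tag{3.2}$$

**Step 2. The instances.** For $s\in\{0,1\}^{\mathbb N}$ let $k_m=1+s_1+\dots+s_m$ and $k(s)=\lim_m k_m\in\mathbb N\cup\{\infty\}$. Put

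$$\theta_m=2^{-m}\lfloor2^m\theta\rfloor,\qquad K_m=C_{k_m,\theta_m}+2^{-m}\mathbb B,\qquad C=C_{k(s),\theta}.$$

The sets $K_m$ are closed and convex, and $C\subseteq K_m\subseteq C_{k_m,\theta}+2^{1-m}\mathbb B$. Together with (3.1), this gives $\bigcap_mK_m=C$. Define

$$F_m(x)=\max_{j\le m}2^{-j}d(x,K_j)^2,\qquad F(x)=\sup_mF_m(x).$$

The function $F$ is convex and coercive, vanishes exactly on $C$, and satisfies $0\le F\le d(\cdot,C)^2$. It is therefore continuous, and $\partial F=\{0\}$ on $C$. Since every $K_j$ contains $0$,

$$F_m\le F\le\max\{F_m,\,2^{-m}\|\cdot\|^2\}. \tag{3.3}$$

Lemma 2.3 turns $F$ into a gradient instance with coercive $f$ and constraint set $C$. The answer to any query at $x$ is determined by $(y,F(y))$, where $y=J_\gamma^{\partial F}x$ and $\gamma$ depends only on the query. By (3.3), these pairs are limits of the corresponding pairs for $F_m$. The answers are thus Borel functions of the query and of $\theta$.

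A *cylinder* is a set of parameters $(s,\theta)$ with prescribed $s_1,\dots,s_m$ and $\theta_m$, for some $m$. There are countably many cylinders. We claim:

$(*)$ *If $x\notin C\setminus D$, then the answer to a given query at $x$ is constant on some cylinder containing $(s,\theta)$.*

If $x\in D$, then $(y,F(y))=(x,0)$ for all parameters. Suppose that $x\notin C$. Then $y\notin C$, because otherwise $x-y\in\gamma\partial F(y)=\{0\}$. So $F(y)>0$, and for some $m$ we have $F_m>2^{-m}\|\cdot\|^2$ on a neighbourhood of $y$. By (3.3), $F=F_m$ on this neighbourhood for all parameters in the cylinder of depth $m$. The condition $x-y\in\gamma\partial F(y)$ is local, so $(*)$ follows.

**Step 3. The method almost surely never queries $C\setminus D$.** Fix the seed $\xi$. Let $X$ be the set of points $x$ such that, for some $n$ and some cylinder, the $n$th query is made at $x$ for all parameters in that cylinder. This set is countable. Call $\theta$ *exceptional* if

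$$\theta=-\langle x,h\rangle/\langle x,g\rangle\quad\text{for some }x\in X\text{ with }\langle x,g\rangle\ne0.$$

There are only countably many exceptional values. For any other $\theta$ and any $s$, (3.1) shows that $X$ does not meet $C\setminus D$.

Fix such a pair $(s,\theta)$. If the first $n-1$ answers are constant on a cylinder containing it, then so is the $n$th query. That query is made at a point of $X$, so by $(*)$ its answer is constant on a smaller cylinder containing $(s,\theta)$. By induction, each output $x_n(s,\theta,\xi)$ is locally constant in $s$.

Now let $\theta$ be uniformly distributed and independent of $\xi$, and write $\mathbb P$ for the joint law. By dominated convergence and Fubini's theorem,

$$s\longmapsto\mathbb P\{\psi(x_n(s))\in V\}\quad\text{is continuous} \tag{3.4}$$

for each $n$ and each interval $V$. For a deterministic method no measurability assumption is needed, since its outputs are constant on cylinders away from countably many $\theta$.

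**Step 4. The contradiction.** Suppose that the method succeeds with probability at least $\pi$ on each of these instances. For rational $t\in[0,1]$ and $l\in\mathbb N$, let $G_{t,l}$ be the set of $s$ such that

$$\mathbb P\{|\psi(x_n(s))-t|<1/l\}>\pi-1/l\quad\text{for some }n\ge l.$$

This set is open by (3.4). To see that it is dense, take any finite binary word. Extend it to an eventually zero sequence $s$ such that $k=k(s)$ satisfies $t_k=t$ and $\eta_k<1/l$. By (3.2), with probability at least $\pi$ we have $|\psi(x_n(s))-t|<1/l$ for all large $n$. Fatou's lemma gives $s\in G_{t,l}$.

By Baire's theorem, some $s$ lies in every $G_{t,l}$. For this $s$ and each rational $t\in[0,1]$, the reverse Fatou lemma shows that $t$ is a cluster point of $\{\psi(x_n)\}$ with probability at least $\pi$. By assumption, $\{\psi(x_n)\}$ also converges with probability at least $\pi$. Hence

$$\mathbb P\{\psi(x_n)\to t\}\ge2\pi-1>0.$$

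These are infinitely many disjoint events, which is impossible. This proves (i).

For (ii), choose a further unit vector $e$ orthogonal to $g,h,y_\infty$, and carry out the construction inside $H_0=e^\perp$. Let $T_1$ and $T_2$ be the projections onto $H_0$ and onto

$$S=\{x+te:x\in H_0,\ t\ge F(x)\}.$$

Then $H_0\cap S=C$, and $T_1$ does not depend on the parameters. Consider a query to $T_2$ at $x+te$, where $x\in H_0$. If $x\in D$, the answer is always $x+\max\{t,0\}e$. If $x\notin C$, the answer $y+t'e$ has $y\notin C$, because all normals to $S$ at points lying over $C$ are multiples of $e$. The answer is then determined by $F$ near $y$, as before. Thus $(*)$ holds for the $H_0$-component of the query, and Steps 3 and 4 apply.

For (iii), place the flat segment at $[0,y_\infty]$, take $y_k=y_\infty$, and use $\psi(x)=\langle x,y_\infty\rangle/\|y_\infty\|^2$. This function is weakly continuous and satisfies (3.2). □

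The positive result uses a step of (1.3), with $P_Q$ in place of the second resolvent when $\varphi$ is given by (1.1). As in [8], the gradient step tends to zero. We also restart the iteration from $u$.

**Theorem 3.3.** *Given an instance, put $\bar x=P_\Gamma u$, $J=J_1^{B_1}$, $a_n=n^{-2}$, $\rho_n=n^{-1}$, and*

$$\Phi_nz=a_nu+\frac{1-a_n}{N+1}\Big(\sum_{i=1}^NT_iz+J\big(z-\rho_n\nabla\varphi(z)\big)\Big),\qquad x_n=\Phi_n^{\,n^3}u. \tag{3.5}$$

*Then $x_n\to\bar x$ in each of the following cases.*

(I) *$\nabla\varphi(\bar x)=0$.*

(II) *Whenever $z_n\rightharpoonup z\in\Gamma$ and $\varphi(z_n)\to\varphi(\bar x)$, we have $z_n\to\bar x$.*

*If $\varphi$ satisfies (R), every instance falls under (I) or (II).*

*Proof.* The last assertion follows from (2.2). Put $c=1/(N+1)$. For $z\in H$ write $y=z-\rho_n\nabla\varphi(z)$ and

$$\Delta=2\langle\nabla\varphi(z),z-\bar x\rangle-\rho_n\|\nabla\varphi(z)\|^2,\qquad R=\|y-Jy\|^2+\sum_{i=1}^N\|T_iz-Jy\|^2.$$

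Since $\|y-\bar x\|^2=\|z-\bar x\|^2-\rho_n\Delta$, (2.1) and Lemma 2.1 yield

$$\|\Phi_nz-\bar x\|^2\le(1-a_n)\big(\|z-\bar x\|^2-c\rho_n\Delta-c^2R\big)+2a_n\langle u-\bar x,\Phi_nz-\bar x\rangle. \tag{3.6}$$

Fix $\varepsilon>0$ and let $M=\max\{2\varepsilon,\|u-\bar x\|\}$. We claim that, for all large $n$,

$$\|\Phi_nz-\bar x\|^2\le(1-a_n/2)\|z-\bar x\|^2\qquad\text{whenever }\varepsilon\le\|z-\bar x\|\le M. \tag{3.7}$$

Otherwise (3.7) fails, along a subsequence, at points $z_n\rightharpoonup z$. Then (3.6) gives

$$\tfrac12a_n\varepsilon^2+(1-a_n)(c\rho_n\Delta_n+c^2R_n)<2a_n\langle u-\bar x,\Phi_nz_n-\bar x\rangle=O(a_n). \tag{3.8}$$

The numbers $\Delta_n$ are bounded and $a_n/\rho_n\to0$. It follows that $R_n\to0$ and $\limsup\Delta_n\le0$.

The first relation shows that $z_n-Jz_n$, $z_n-T_iz_n$ and $z_n-\Phi_nz_n$ tend to zero. So $z\in C$ by demiclosedness. The second relation and convexity give $\limsup\varphi(z_n)\le\varphi(\bar x)$. By weak lower semicontinuity, $z\in\Gamma$ and $\varphi(z_n)\to\varphi(\bar x)$.

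**Case I.** Lemma 2.2 gives $\Delta_n\ge0$ once $\rho_n\le2/\kappa$. Dividing (3.8) by $a_n$ and passing to the limit, we get $\varepsilon^2/2\le2\langle u-\bar x,z-\bar x\rangle\le0$, a contradiction.

**Case II.** Here $z_n\to\bar x$, contrary to $\|z_n-\bar x\|\ge\varepsilon$.

This proves (3.7). For large $n$ we also have, whenever $\|z-\bar x\|<\varepsilon$,

$$\|\Phi_nz-\bar x\|\le a_n\|u-\bar x\|+\varepsilon+\rho_n\|\nabla\varphi(z)\|\le2\varepsilon.$$

Induction on $j$ now gives

$$\|\Phi_n^{\,j}u-\bar x\|\le\max\{2\varepsilon,\,(1-a_n/2)^{j/2}\|u-\bar x\|\}.$$

With $j=n^3$ we obtain $\limsup\|x_n-\bar x\|\le2\varepsilon$, and $\varepsilon$ was arbitrary. □

In the plane, a method can measure its own uncertainty about $C$ and choose a regularization parameter accordingly. The half-planes used below are standard; see, for example, [23].

**Theorem 3.4.** *If $\dim H=2$, some deterministic method converges to $P_\Gamma u$ on every instance.*

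*Proof.* Let $\{q_j\}$ be dense in $H$. Define $K_n$ as the intersection of the sets

$$\{x:\|x-Tq_j\|\le\|x-q_j\|\},\qquad j\le n,\quad T\in\{J_1^{B_1},T_1,\dots,T_N\}.$$

Each $K_n$ is closed, convex and contains $C$. If $x\in\bigcap_nK_n$ and $q_{j_l}\to x$, then $Tq_{j_l}\to x$, so $Tx=x$ by demiclosedness. Hence $\bigcap_nK_n=C$.

Let $M_n$ be the convex hull of those $q_j$, $j\le n$, that belong to $C$. The exact answers identify these points, and $\bigcup_nM_n$ contains the interior of $C$. The boundary of a convex set has measure zero, so the standard Gaussian measure $\mu_n$ of $K_n\setminus M_n$ tends to zero. The method outputs

$$x_n=\operatorname*{argmin}_{x\in K_n}\big\{\varphi(x)+\varepsilon_n\|x-u\|^2\big\},\qquad\varepsilon_n=\sqrt{\mu_n}+1/n.$$

Put $\bar x=P_\Gamma u$ and $g=\nabla\varphi(\bar x)$. Suppose that $\|x_n-\bar x\|\ge\delta>0$ along a subsequence. Let $y_n\in[\bar x,x_n]$ lie at distance $\delta$ from $\bar x$. We may assume that $y_n\to y$, and then $y\in C$. By convexity,

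$$\varepsilon_n\big(\|y_n-u\|^2-\|\bar x-u\|^2\big)\le\varphi(\bar x)-\varphi(y_n)\le\langle g,\bar x-y_n\rangle. \tag{3.9}$$

In particular $y\in\Gamma$, so $\langle g,y-\bar x\rangle=0$.

If the right side of (3.9) is positive, the triangle with vertices $\bar x,y,y_n$ has area $\delta\langle g,\bar x-y_n\rangle/(2\|g\|)$. By (2.2), its interior lies in $K_n\setminus C$. It also lies in a fixed disc, on which the Gaussian density is bounded below. Thus the right side of (3.9) is always at most a constant times $\mu_n$.

Since $\mu_n/\varepsilon_n\to0$, we obtain $\|y-u\|\le\|\bar x-u\|$. This forces $y=\bar x$, contrary to $\|y-\bar x\|=\delta$. □

Theorem 3.1 is now proved. We apply it to the split problem.

**Corollary 3.5.** *Let $\dim H_1\ge3$, and let the function $\varphi$ in (1.1) be nonconstant. Call a method* successful *if it converges strongly to a least-squares solution on every instance.*

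(i) *If $A$ is not bounded below, no method is successful. If $A$ is not injective, no method even converges weakly to a least-squares solution on every instance.*

(ii) *If $Q$ is a single point, a successful method exists if and only if $A$ is bounded below.*

(iii) *If $H_1=H_2=\mathbb R^d$ and $A=I$, a successful method exists if and only if the boundary of $Q$ contains no nondegenerate segment.*

*Proof.* (i) Choose $x$ with $\nabla\varphi(x)\neq0$ and unit vectors $e_k$ with $Ae_k\to0$. Since $\nabla\varphi(x)$ lies in the range of $A^*$, the points $x+e_k$ violate (R). A nonzero vector of $\ker A$ gives a flat segment.

(ii) Here $\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle=\frac12\|A(y-x)\|^2$, so (R) holds if $A$ is bounded below. The converse is (i).

(iii) On a flat segment, $\nabla\varphi=I-P_Q$ is a nonzero constant by Lemma 2.2. So $P_Q$ translates the segment into the boundary of $Q$. Conversely, translating a boundary segment by a unit outer normal at its midpoint gives a flat segment. □

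**Remark 3.6.** Our methods may use $P_Q$, and resolvents of $B_2$ cannot replace it in general, even for $H_1=\mathbb R$. Take $C=\mathbb R$, a nonzero $A:\mathbb R\to\mathbb R^3$, and $B_2=\nabla f$ with $f$ as in Theorem 3.2(i). If $x_n$ always converged to a least-squares solution $x^*$, then $J_n^{B_2}Ax_n$ would converge to $P_QAx^*$ by Lemma 2.1. This point minimizes $\frac12d(\cdot,A\mathbb R)^2$ over $Q$. That function has flat segments, so Theorem 3.2 gives a contradiction.

**Remark 3.7.** Two successive limits always suffice. The function $\varphi+\varepsilon\|\cdot-u\|^2$ satisfies (R), and its minimizer over $C$ tends to $P_\Gamma u$ as $\varepsilon\downarrow0$ by the classical theory of Tikhonov regularization [22]. When condition (c) of Theorem 3.1 fails, no rule based on the observed answers merges the two limits into one for all instances.

The constraints in Theorem 3.2 are nonlinear. Our last theorem concerns the linear problem

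$$\text{minimize }\tfrac12\|Ax-b\|^2\quad\text{subject to }Lx=0. \tag{3.10}$$

A *linear instance* is a gradient instance with $f(x)=\frac12\langle Lx,x\rangle$, where $L$ is self-adjoint and $0\le L\le I$. Queries then amount to evaluating $Lx$ or $(I+\beta L)^{-1}x$.

**Theorem 3.8.** *Fix $A$ and $b$, and let $\varphi(x)=\frac12\|Ax-b\|^2$. The following are equivalent.*

(a) *Some deterministic method converges strongly to a point of $\Gamma$ on every linear instance.*

(b) *Some deterministic method converges weakly to the solution on every linear instance for which $L$ is compact, $\dim\ker L\le1$ and $\Gamma$ is a single point.*

(c) *Either $A^*b=0$, or $A$ has closed range and finite-dimensional kernel.*

*Proof.* Clearly (a) implies (b).

Assume (c). If $A^*b=0$, output $0$. Otherwise, find $Z=\ker A\cap\ker L$ by evaluating $L$ on a basis of $\ker A$. Run (3.5) with $B_1=L$ and $T_i=P_{Z^\perp}$. Its solution set is $\Gamma\cap Z^\perp$, which is a single point $\bar x$.

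If $z_n\rightharpoonup\bar x$ and $\varphi(z_n)\to\varphi(\bar x)$, then $Az_n\to A\bar x$. Since $A$ is bounded below on $(\ker A)^\perp$ and $\ker A$ is finite-dimensional, $z_n\to\bar x$. Theorem 3.3(II) gives (a).

Now suppose that (b) holds and (c) fails. Then $g:=A^*b\ne0$, and $A$ is bounded below on no closed subspace of finite codimension. Every such subspace therefore contains an orthonormal sequence $\{e_j\}$ with $Ae_j\to0$. For compact $L$ we also have $Le_j\to0$. Fix an orthonormal basis $\{d_i\}$ of $H$. By inserting extra queries, we may assume that the method eventually evaluates every $Ld_i$.

**Step 1. Changing the kernel without changing earlier answers.** A *position* is a triple $(L,v,E)$ in which $L$ is compact, self-adjoint and positive semidefinite, $E$ is a finite-dimensional subspace, and

$$\|L\|<1,\qquad\ker L=\mathbb Rv,\qquad\langle g,v\rangle=1,\qquad v\notin E.$$

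The unique solution of (3.10) is then $v/\|Av\|^2$.

Put $q=P_{E^\perp}v/\|P_{E^\perp}v\|^2$. Given a vector $p$ orthogonal to $E$, $LE$, $v$ and $g$, define

$$Ux=x-\langle x,q\rangle p,\qquad L'=U^*LU,\qquad v'=v+p. \tag{3.11}$$

Since $p\perp q$, the operator $U$ is invertible and $Uv'=v$. Thus $\ker L'=\mathbb Rv'$. Moreover, $L'=L$ on $E$, $\langle g,v'\rangle=1$, $v'\notin E$, and

$$\|L'-L\|\le\big(2\|q\|+\|q\|^2\|p\|\big)\|Lp\|. \tag{3.12}$$

So $(L',v',E)$ is a position whenever this bound is small enough.

**Step 2. Recording a query.** Suppose that the next query is made at $x$ with parameter $\beta$, where $\beta=0$ stands for an evaluation of $Lx$. Apply (3.11) with a small $p\ne0$ that is also orthogonal to $x$. Answer the query using $L'$, and put

$$y=(I+\beta L')^{-1}x,\qquad E'=E+\mathbb Ry.$$

Every positive semidefinite operator that agrees with $L'$ on $E'$ gives the same answer.

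The triple $(L',v',E')$ is again a position. Indeed, suppose that $v'=z+\lambda y$ with $z\in E$. Applying $I+\beta L'$ gives $v'=z+\beta Lz+\lambda x$. Taking the inner product with $p$ gives $\|p\|^2=0$, a contradiction.

**Step 3. Forcing a large output.** Start from a position $(L,v,E)$ that records all queries so far, and let $k\in\mathbb N$. Choose

$$\lambda>k\max\{\|v\|,(\|Av\|+1)^2\}.$$

Apply (3.11) with $p=\lambda e$, where $e$ is a unit vector orthogonal to $E,LE,v,g,d_1,\dots,d_k$. We can take $\|Ae\|\le1/\lambda$, with $\|Le\|$ as small as we wish. By (3.12), $L'$ is then arbitrarily close to $L$, and

$$\frac{\|v'\|}{\|Av'\|^2}>k,\qquad\frac{|\langle d_i,v'\rangle|}{\|v'\|}<\frac1k\quad(i\le k). \tag{3.13}$$

Next record all further queries by Step 2. This produces positions $(L_j,v_j,E_j)$, vectors $p_j$ and operators $U_j$. Choose the $p_j$ successively so small that $U_1U_2\cdots U_j$ converges in norm to an invertible operator $V$ as close to $I$ as we wish, and that

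$$\sum_{i>j}\|p_i\|<d(v_j,E_j)\qquad\text{for all }j.$$

Put $\tilde L=V^*L'V$ and $\tilde v=V^{-1}v'=\lim_j v_j$. For $V$ close enough to $I$, the vector $\tilde v$ satisfies (3.13) and every $(\tilde L,\tilde v,E_j)$ is a position. Also $\tilde L=L_j$ on $E_j$, so the recorded run is the run of the method on $\tilde L$.

By (b), $x_n\rightharpoonup\tilde v/\|A\tilde v\|^2$. Hence $\|x_n\|>k$ for large $n$. The union of the $E_j$ contains every $d_i$, so the union of the $\tilde LE_j$ is dense in $\tilde v^\perp$. By (3.13), for large $j$ the position $(\tilde L,\tilde v,E_j)$ therefore records an output of norm greater than $k$ and satisfies

$$d(d_i,\tilde LE_j)<1/k\qquad(i\le k). \tag{3.14}$$

Keep this position and discard the later queries.

**Step 4. The limit instance.** Begin with $v=g/\|g\|^2$, $E=\{0\}$ and any $L$ that makes this a position. Apply Step 3 for $k=1,2,\dots$, changing the operator by less than $2^{-k}$ at stage $k$. The operators converge in norm to a compact self-adjoint $L_\infty$ with $0\le L_\infty\le I$. It agrees with each kept operator on the corresponding subspace.

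By (3.14), $L_\infty$ has dense range, so $\ker L_\infty=\{0\}$ and $\Gamma=\{0\}$. On this instance the outputs of the method are unbounded. They cannot converge weakly, which contradicts (b). □

# 4 Numerical example

We first compare (1.3) and (3.5) on an inconsistent problem that satisfies (R). Let $H_1=H_2=\mathbb R$, $A=I$, $N=1$, $T_1=0$, $B_1x=x$ and $u=0$, and let $B_2$ be the normal cone operator of $Q=\{1\}$. Then $\Omega=\emptyset$ and $C=\Gamma=\{0\}$.

With $a_n\to0$, $b_{n,1}=c_n=(1-a_n)/2$, $\beta_n=1$ and $\rho_n=1/2$, algorithm (1.3) becomes $x_{n+1}=(1-a_n)(x_n+1)/8$. It converges to $1/7$, which is not in $C$. In (3.5) we have

$$\Phi_nz=\tfrac14(1-n^{-2})\big((1-n^{-1})z+n^{-1}\big),$$

and the outputs tend to the least-squares solution $0$, as Table 1 illustrates.

Table 1: Outputs of algorithm (3.5)

| $n$ | 2 | 5 | 10 | 100 |
|---|---|---|---|---|
| $x_n$ | 0.1034 | 0.0594 | 0.0318 | 0.0033 |

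For an example on the other side of Theorem 3.1, take $H_1=\mathbb R^3$, $H_2=\mathbb R$, $A=(0\ \ 1\ \ 0)$ and $B_2y=y-1$. In the proof of Theorem 3.2 we may choose $g=(0,-1,0)$, $h=(0,0,1)$ and $y_k=(1,0,0)$. The only least-squares solution on $C_{k,\theta}$ is

$$w_k=(t_k,\ 2^{-k},\ 2^{-k}\theta),\qquad d(Aw_k,Q)=1-2^{-k}.$$

The sets decrease to a segment and the residuals converge, while the solutions accumulate at every point of that segment. The third coordinate keeps the method from finding a point of $C$ outside the segment. Without it, the method of Theorem 3.4 would converge.
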